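# Semi-Supervised Learning: All the Ways in Which Unlabeled Data Can Be Useful

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the self-information loss, the excess risk of a Bayes predictor with $n$ labeled and $m$ unlabeled samples is a conditional mutual information $R(n,m)$. We determine which functions $R$ occur, exactly and at all sample sizes at once, in models with bounded likelihoods and some label noise. Besides monotonicity and consistency, a nonzero $R$ obeys three laws. Labeling a sample always strictly helps. Unlabeled data can be worthless at first, but once it helps it never stops helping. Every nonzero gain is bounded below by an exponential. We show that there are no other laws. With binary labels, we characterize all supervised learning curves and realize every slowly changing monotone function asymptotically. Above the level $(\log n)/n$, the same is possible for the minimax risk.

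## 1 INTRODUCTION

Zhu (2020) bounded the excess risk of semi-supervised learning (SSL) by a conditional mutual information and evaluated it for regular parametric models. With $n$ labeled and $m$ unlabeled samples it has order $1/(n+m)$, so the two kinds of data are equally useful as far as rates are concerned. In this work we ask the inverse question: *which functions of $(n,m)$ can this mutual information be?* For instance, can an unlabeled sample be exactly as useful as a labeled one? Can unlabeled data be worthless until the hundredth label, or become worthless after it?

Most earlier work computes the learning curve of a given model. Clarke and Barron (1990) and Haussler and Opper (1997) did so for parametric and nonparametric families. Castelli and Cover (1996) and Ţifrea et al. (2023) compared labeled and unlabeled data in mixture models, and Göpfert et al. (2019) built examples in which unlabeled data changes the minimax rate. In general, the Bayes excess risk is known to decrease with the sample size and to vanish under mild conditions (Xu and Raginsky, 2022). Viering and Loog (2023) survey the shapes that have been found. To our knowledge, the possible shapes had not been characterized, even for $m=0$. Section 6 discusses the closest results.

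We view the samples as shares of a secret, which is the test label. This suggests using the scheme of Shamir (1979) to prescribe how much each data set reveals. However, our shares are conditionally i.i.d., there are infinitely many of them, and the secret is of the same kind as the shares. These features create constraints that ordinary secret sharing does not have.

Our contributions are the following.

- We prove lower bounds on the value of one more label (Lemma 1) and one more unlabeled sample (Lemma 2).
- We show that these bounds are the only constraints (Theorem 1). As a consequence, we find all possible constants for $m\sim\alpha n$ and all possible exponents for $m\sim n^{1+\gamma}$ (Corollary 1). Every strictly monotone finite table already occurs in a regular one-parameter model (Corollary 2).
- For binary labels we obtain an exact characterization of supervised curves, and asymptotic constructions for the Bayes and minimax risks of SSL (Theorem 2).

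## 2 PROBLEM STATEMENT

A *model* consists of a prior $q$ on a parameter space $\Lambda$ and jointly measurable densities $p_\theta(x,y)=p_\theta(x)p_\theta(y|x)$. The spaces $\Lambda$ and $\mathcal X$ are standard Borel, the label set $\mathcal Y$ is countable, and $p_\theta(x)$ is taken with respect to a $\sigma$-finite measure $\mu$. Given $\Theta\sim q$, the labeled data $Z^n$, the unlabeled data $\tilde X^m$ and the test pair $(X',Y')$ are drawn independently from $p_\Theta$. We write $Q$ for the resulting mixture distribution and $\|\cdot\|$ for total variation distance. Logarithms are natural, $\mathbb N=\{0,1,\dots\}$, and throughout
$$N:=n+m.$$

Under the self-information loss, the Bayes predictor has excess risk
$$R_\theta(n,m):=\mathbb E_\theta\, D\big(p_\theta(\cdot|X')\,\|\,Q(\cdot|Z^n,\tilde X^m,X')\big).$$
This is the quantity $I(\Theta=\theta;Y'|Z^n,\tilde X^m,X')$ of Zhu (2020). We call its prior average
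$$R(n,m):=I(\Theta;Y'|Z^n,\tilde X^m,X')$$
the *learning surface* of the model. The minimax excess risk over all predictors is denoted by $R^*(n,m)$.

A data set can be improved by adding an unlabeled sample or by labeling one. For a function $f$ on $\mathbb N^2$, the corresponding *gains* are
$$U_f(n,m):=f(n,m)-f(n,m+1),\qquad L_f(n,m):=f(n,m+1)-f(n+1,m).$$
We call $f$ *monotone* if both gains are nonnegative. Equivalently, $f$ is nonincreasing for the order
$$(n,m)\preceq(n',m')\iff n\le n'\ \text{ and }\ n+m\le n'+m'.$$
Upper and lower sets refer to this order. An upper set has finitely many minimal points (Dickson's lemma), so there are only countably many upper sets.

We use three conditions.

*Condition 1:* There is a finite measurable function $\bar p>0$ with $p_\theta(x)\le\bar p(x)$ for all $\theta$ and $x$.

*Condition 2:* There are measurable functions $y^*:\mathcal X\to\mathcal Y$ and $\omega:\mathcal X\to(0,1]$ such that, for all $\theta$ and $x$,
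$$p_\theta(y^*(x)|x)\ge\omega(x),\qquad \mathbb E_\theta\log(1/\omega(X))<\infty .$$

*Condition 3:* $R(0,0)<\infty$.

Condition 1 is automatic for countable $\mathcal X$, and Condition 3 for finite $\mathcal Y$. All three hold for a two-class Gaussian mixture with a compact set of nondegenerate parameters. Condition 2 excludes models such as $Y=\Theta$, where only the first label has any value.

For any training data $\mathcal D$, the chain rule gives
$$I(\Theta;Y'|\mathcal D,X')=R(0,0)-I(\mathcal D;Y'|X'). \tag{1}$$
With $(X'',Y'')$ one more sample, it follows that
$$U_R(n,m)=I(Y';X''|Z^n,\tilde X^m,X'),\qquad L_R(n,m)=I(Y';Y''|Z^n,\tilde X^m,X',X''). \tag{2}$$
In particular, $R$ is monotone.

## 3 LOWER BOUNDS ON GAINS

In this section we assume Conditions 1–3. We begin with the value of a label.

**Lemma 1 (Gain from a label).** *We have $R(n,0)\to0$. If $R(0,0)>0$, there is $c>0$ such that $L_R(n,m)\ge c^{N+1}$ for all $n,m$. If $\inf_mR(0,m)>0$, there is $c>0$ such that $L_R(n,m)\ge c^{n+1}$ for all $n,m$.*

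**Proof:** Mutual information is continuous along increasing $\sigma$-fields. So the left side of (1) tends to zero whenever $\mathcal D$ increases to a data set that determines $p_\Theta$. By the law of large numbers, $Z^\infty$ is such a data set. This proves the first claim.

Replacing $\mu$ by $\bar p\mu$, we may assume $p_\theta(x)\le1$. For two parameters $\theta,\eta$ define
$$a:=\int\sum_yp_\theta(x,y)p_\eta(x,y)\,d\mu,\qquad g_y(x):=p_\theta(x,y)p_\eta(x)-p_\eta(x,y)p_\theta(x).$$
Enumerate as $(y_i,B_i)$, $i\geq1$, all pairs of a label and a set from a countable algebra generating the $\sigma$-field of $\mathcal X$. Put
$$G:=\sum_i2^{-i}\Big(\int_{B_i}g_{y_i}\,d\mu\Big)^2 .$$
Then $0\le a,G\le1$. We have $G=0$ exactly when $p_\theta(\cdot|x)=p_\eta(\cdot|x)$ for almost every $x$ with $p_\theta(x)p_\eta(x)>0$. By Condition 2, $G>0$ implies $a>0$.

Condition on $\tilde X^m$, and let $\pi_m$ be the posterior. Let $Q_m\le1$ be the conditional density of $(Z^n,X',X'')$. Let $C_y$ be the covariance of $\mathbf 1\{Y'=y\}$ and $\mathbf 1\{Y''=y\}$ given these variables as well. Expanding the product on the right shows that
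$$Q_m^2\,C_y=\frac12\iint p_\theta(z^n)p_\eta(z^n)\,g_y(x')g_y(x'')\,\pi_m(d\theta)\pi_m(d\eta).$$
Integrate over all $z^n$ and over $x',x''\in B$, and use $Q_m^2\le Q_m$. This gives
$$2\,\mathbb E|C_y|\ge\mathbb E_m\Big\{a^n\Big(\int_Bg_y\,d\mu\Big)^2\Big\},$$
where $\mathbb E_m$ averages over $\tilde X^m$ and two independent draws $\theta,\eta$ from $\pi_m$. By (2) and Pinsker's inequality, $L_R(n,m)\ge2(\mathbb E|C_y|)^2$. Summing over the pairs $(y_i,B_i)$ with weights $2^{-i}$, we obtain
$$\sqrt{2L_R(n,m)}\ \ge\ \mathbb E_m\{a^nG\}. \tag{3}$$

Let $\kappa_m:=\mathbb E_m\{aG\}$. With respect to $q\otimes q$, the pair $(\theta,\eta)$ has density
$$\int\frac{p_\theta(\tilde x^m)p_\eta(\tilde x^m)}{Q(\tilde x^m)}\,d\mu^m\ \ge\ \Big(\int p_\theta(x)p_\eta(x)\,d\mu\Big)^m\ \ge\ a^m .$$
Jensen's inequality therefore gives two bounds:
$$\mathbb E_m\{a^nG\}\ge\kappa_0^{N+1},\qquad \mathbb E_m\{a^nG\}\ge\kappa_m^{n+1}. \tag{4}$$
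If $\kappa_0=0$, then $G=0$ almost surely. In that case $p_\Theta(\cdot|X')$ is a function of $X'$ and $R(0,0)=0$. So (3) and (4) prove the second claim, and they also show that every $\kappa_m$ is positive when $R(0,0)>0$.

For the third claim, regard $p_\Theta$ as a random element of $L^1$. Since the densities are bounded by one, $aG$ is a continuous function of $(p_\theta,p_\eta)$. By martingale convergence, $\pi_m$ converges weakly, almost surely, to the posterior $\pi_\infty$ given $\tilde X^\infty$. Hence $\kappa_m\to\kappa_\infty$.

Two draws from $\pi_\infty$ have the same marginal on $\mathcal X$. If $\kappa_\infty=0$, they also have the same conditional law. Then $\tilde X^\infty$ determines $p_\Theta$, and $R(0,m)\to0$. Thus $\inf_mR(0,m)>0$ implies $\inf_m\kappa_m>0$, and the second bound in (4) finishes the proof. $\square$

An unlabeled sample can have no value at all. The next lemma shows that this can only happen in an initial phase.

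**Lemma 2 (Gain from an unlabeled sample).** *The set $\{U_R>0\}$ is an upper set. There is $c>0$ such that $U_R(n,m)\ge c^{N+1}$ on this set.*

**Remark 1.** The proof starts from the fact that a positive joint law is determined by its one-coordinate conditionals (Brook, 1964). We make this quantitative by applying Doeblin's contraction argument to a Gibbs sampler.

**Proof:** Suppose $U_R(n_0,m_0)>0$. It suffices to prove the bound for all $(n,m)\succeq(n_0,m_0)$ with $c$ depending on $(n_0,m_0)$, because an upper set has finitely many minimal points.

Let $k=n_0+1$ and $\ell=N+2$. Take samples $(X_i,Y_i)$ for $i\le\ell$, and put $W=(X_1,\dots,X_\ell)$ and $\xi=(X_1,\dots,X_k)$. For a subvector $V$ of $W$ containing $\xi$, let $h(V)$ be the conditional law of $(Y_1,\dots,Y_k)$ given $V$. Let $\Omega(W)=\prod_{i\le\ell}\omega(X_i)$.

*Step 1: removing one feature.* We claim that, for every $j>k$,
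$$\mathbb E\big\{\Omega(W)\,\|h(W)-h(W_{-j})\|\big\}\le\ell\sqrt{U_R(n,m)}. \tag{5}$$
Choose a set $S$ of $n+1$ indices that contains $1,\dots,k$ but not $j$. Let $\nu$ and $\bar\nu$ be the laws of $Y_S$ given $W$ and given $W_{-j}$. For $i\in S$, let $\Gamma_i$ be the kernel that resamples $y_i$ from its conditional law under $\bar\nu$. Where that law is undefined, it sets $y_i=y^*(X_i)$.

By exchangeability, $U_R(n,m)=I(Y_i;X_j|Y_{S\setminus i},W_{-j})$. Pinsker's inequality then gives $\mathbb E\|\nu\Gamma_i-\nu\|\le\sqrt{U_R(n,m)}$.

Each conditional law used by $\Gamma_i$ is a mixture of the laws $p_\theta(\cdot|X_i)$. So from any starting point, the composition $\Gamma=\prod_{i\in S}\Gamma_i$ moves to $(y^*(X_i))_{i\in S}$ with probability at least $\Omega(W)$. Since $\bar\nu\Gamma=\bar\nu$,
$$\|\nu-\bar\nu\|\le\|\nu-\nu\Gamma\|+\|\nu\Gamma-\bar\nu\Gamma\|\le\sum_{i\in S}\|\nu-\nu\Gamma_i\|+(1-\Omega(W))\|\nu-\bar\nu\|.$$
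The laws $h(W)$ and $h(W_{-j})$ are marginals of $\nu$ and $\bar\nu$, so (5) follows.

*Step 2: replacing all features outside $\xi$.* Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\xi$. The triple $(\Theta,\Theta',\xi)$ has density $p_\theta(\xi)p_{\theta'}(\xi)/Q(\xi)$. Hence the overlap $o:=\int\min\{p_\Theta(x),p_{\Theta'}(x)\}\,d\mu$ is almost surely positive.

Given this triple, draw three independent i.i.d. sequences, indexed by $i>k$:
$$X_i\sim p_\Theta,\qquad X_i^\circ\sim\min\{p_\Theta,p_{\Theta'}\}/o,\qquad X_i^\dagger\sim p_{\Theta'}.$$
Appending them to $\xi$ gives vectors $W,W^\circ,W^\dagger$ of length $\ell$. Let $\mathcal E_C$ be the event that $o\ge1/C$ and that $\Omega(W)\Omega(W^\circ)\Omega(W^\dagger)\ge C^{-\ell}$ for every length $\ell\ge k$. By Condition 2 and the strong law of large numbers, $\mathbb P(\mathcal E_C)\to1$ as $C\to\infty$.

Pass from $W$ to $W^\circ$ and then to $W^\dagger$, changing one coordinate at a time. Restricted to $\{o\ge1/C\}$, the law of each intermediate vector $H$ is at most $C^\ell$ times the law of $W$. On $\mathcal E_C$ we also have $C^\ell\Omega(H)\ge1$. Two consecutive vectors share a subvector $H_{-j}$, and there are at most $2\ell$ changes. Applying (5) twice per change gives
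$$\mathbb E\|h(W)-h(W^\dagger)\|\le\mathbb P(\mathcal E_C^c)+4\ell^2C^{2\ell}\sqrt{U_R(n,m)}. \tag{6}$$

*Step 3: conclusion.* The vectors $W$ and $W^\dagger$ are conditionally i.i.d. given $\xi$. Two applications of Jensen's inequality give
$$\mathbb E\|h(W)-h(W^\dagger)\|\ \ge\ \mathbb E\|h(W)-h(\xi)\|\ \ge\ \mathbb E\|h(X_1,\dots,X_{n_0+m_0+2})-h(\xi)\|=:\delta .$$
If $\delta=0$, the first $k$ labels are independent of the other $m_0+1$ features given $\xi$, which contradicts $U_R(n_0,m_0)>0$. So $\delta>0$, and we can fix $C$ with $\mathbb P(\mathcal E_C^c)\le\delta/2$. Neither $\delta$ nor $C$ depends on $(n,m)$, and (6) yields $\sqrt{U_R(n,m)}\ge\delta/(8\ell^2C^{2\ell})$. $\square$

## 4 THE LEARNING SURFACES THAT OCCUR

Our main result is that Lemmas 1 and 2 list every constraint.

**Theorem 1 (Characterization of learning surfaces).** *Let $f:\mathbb N^2\to[0,\infty)$ be not identically zero. There is a model satisfying Conditions 1–3 with $R(n,m)=f(n,m)$ for all $n,m$ if and only if the following hold for some $c>0$.*

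1. *(Consistency) $f(n,0)\to0$.*
2. *(Labels always help) $L_f(n,m)\ge c^{N+1}$ everywhere. If $\inf_mf(0,m)>0$, then also $L_f(n,m)\ge c^{n+1}$ everywhere.*
3. *(Unlabeled data never stops helping) There is an upper set $\mathcal U$, possibly empty, such that $U_f=0$ outside $\mathcal U$ and $U_f(n,m)\ge c^{N+1}$ on $\mathcal U$.*

*The model can be chosen with $\Lambda$ and $\mathcal X$ countable.*

**Remark 2.** If $f$ is monotone and $f(n,0)\to0$, then $f+\epsilon(2^{-n}+2^{-N})$ satisfies Items 1–3 for every $\epsilon>0$. So any linear inequality $\sum_i c_iR(n_i,m_i)\geq0$ with finitely many terms that holds in all models follows from monotonicity and nonnegativity. In particular, neither kind of data need have diminishing returns.

The proof builds $f$ from surfaces that are nearly indicator functions.

**Lemma 3 (Approximate indicators).** *Let $A$ be a lower set with $\emptyset\ne A\ne\mathbb N^2$, and let $\delta,b_0>0$. There is a model with finite $\Lambda,\mathcal X,\mathcal Y$, satisfying Conditions 1–3, whose surface is $b\rho$, where $b\ge b_0$, $\rho(0,0)=1$, and:*

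*(a) $|L_\rho-L_{\mathbf 1_A}|\le\delta^{n+1}$, and $|L_\rho-L_{\mathbf 1_A}|\le\delta^{N+1}$ if $A$ is finite;*

*(b) $|U_\rho-U_{\mathbf 1_A}|\le\delta^{N+1}$;*

*(c) $U_\rho(n,m)=0$ unless $U_{\mathbf 1_A}>0$ at some point $\preceq(n,m)$.*

Lemma 3 is proved in Section A of the Supplementary Materials. We now use it to prove Theorem 1.

**Proof:** Necessity is Lemmas 1 and 2.

For sufficiency, first note that finite models can be mixed. Given countably many with surfaces $R_i$, choose model $i$ with prior probability $\lambda_i$ and attach the tag $i$ to every feature. Give any remaining prior mass to a model with a constant label. Since $X'$ reveals the tag, the new surface is $\sum_i\lambda_iR_i$. Condition 1 holds with counting measure. Condition 2 holds if we set $p_\theta(y^*(x)|x)=1$ when $x$ and $\theta$ have different tags.

Call a function *admissible* if it satisfies Items 1–3. If $f$ is admissible, each set $\{f>t\}$ with $0<t<f(0,0)$ is a nonempty proper lower set. Integrating over $t$ gives a countable decomposition
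$$f=\sum_Aw_A\mathbf 1_A,\qquad w_A>0,\qquad\sum_Aw_A=f(0,0). \tag{7}$$
If $\inf_mf(0,m)=0$, every $A$ in this sum is finite, because $f(n,m)\le f(0,N)$.

Choose $\delta$ so that $2f(0,0)\delta^i\le c^i$ for all $i\ge1$. Take $\rho_A$ from Lemma 3 and set $g=\frac12\sum_Aw_A\rho_A$. We claim that
$$|L_g-\tfrac12L_f|\le\tfrac14L_f,\qquad|U_g-\tfrac12U_f|\le\tfrac14U_f. \tag{8}$$
The first inequality follows from (a), in both cases of Item 2. On $\mathcal U$, the second follows from (b). Every point where some $U_{\mathbf 1_A}$ is positive lies in the upper set $\mathcal U$, so (c) gives $U_g=0$ outside $\mathcal U$. This proves (8).

Let $f_1=f-g$. Its gains lie between $\frac14$ and $\frac34$ of those of $f$, and $f_1(n,0)\to0$ by dominated convergence. The value of $f$ or $f_1$ at $(n,m)$ is the sum of its gains along the path
$$(n,m),\ (n+1,m-1),\ \dots,\ (N,0),\ (N,1),\ (N+1,0),\ (N+1,1),\ \dots$$
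Hence $\frac14f\le f_1\le\frac34f$, and $f_1$ is again admissible.

Repeat the construction with $f_1$, and so on. The remainders are at most $(3/4)^rf$ after $r$ rounds, so we obtain an exact expansion $f=\sum_iv_i\rho_i$ with $v_i>0$. Evaluating at $(0,0)$ gives $\sum_iv_i=f(0,0)$. Use $b_0=f(0,0)$ in every application of Lemma 3. Then the weights $\lambda_i=v_i/b_i$ sum to at most one, and the corresponding mixture has surface $f$. $\square$

We next specialize to the two regimes studied by Zhu (2020).

**Corollary 1 (Constants and exponents).** *Let $K:[0,\infty)\to(0,\infty)$ and $e:(0,\infty)\to(0,\infty)$. Among models satisfying Conditions 1–3:*

1. *There is one with $nR(n,\lfloor\alpha n\rfloor)\to K(\alpha)$ for all $\alpha$ if and only if $K(\alpha)$ is nonincreasing and $(1+\alpha)K(\alpha)$ is nondecreasing.*
2. *There is one with $R(n,\lfloor n^{1+\gamma}\rfloor)=n^{-e(\gamma)+o(1)}$ for all $\gamma$ if and only if $e(\gamma)$ is nondecreasing and $e(\gamma)/(1+\gamma)$ is nonincreasing.*

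**Proof:** In each item, the first requirement follows from $U_R\ge0$. For the second, let $\alpha<\alpha'$ and $n'=\lfloor n(1+\alpha)/(1+\alpha')\rfloor$. Then $(n',\lfloor\alpha'n'\rfloor)\preceq(n,\lfloor\alpha n\rfloor)$, and we pass to the limit. For Item 2, use $\gamma<\gamma'$ and $n'=\lfloor n^{(1+\gamma)/(1+\gamma')}\rfloor$.

Conversely, the requirements make $K$ and $e$ continuous, with $e(0):=e(0+)>0$. They also make the functions
$$\frac1{n+1}K\Big(\frac m{n+1}\Big)\qquad\text{and}\qquad(n+2)^{-e\left(\frac{\log(N+2)}{\log(n+2)}-1\right)}$$
monotone. Now apply Remark 2. $\square$

Regularity restricts the asymptotics, but it adds no restriction on strictly monotone behavior over a bounded range of sample sizes. The following is proved in Section C.

**Corollary 2 (Regular models).** *Fix $M$, and let $f>0$ be strictly decreasing for $\preceq$ on $\{n+m\le M\}$. There is a model with $R=f$ on this set that has finite alphabets, $\Lambda=[0,1]$, a smooth positive prior density, smooth positive $p_\theta(x,y)$, an identifiable marginal, and Fisher informations $I_{XY}(\theta)>I_X(\theta)>0$ for all $\theta$.*

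## 5 BINARY LABELS AND MINIMAX RISK

The construction above uses infinitely many labels and averages over very different parameters. The next theorem shows how much remains without these two freedoms.

**Theorem 2 (Binary labels).** *Let $\mathcal Y=\{0,1\}$.*

1. *(Supervised learning) A nonzero sequence $r(n)$ equals $R(n,0)$ for a model satisfying Conditions 1–3 if and only if $r(0)<\log2$, $r(n)\to0$, and $r(n)-r(n+1)\ge c^{n+1}$ for some $c>0$ and all $n$.*

*In the next two items, $f>0$ is monotone and $f(n,0)\to0$.*

2. *(Bayes risk) Suppose $f(n+1,m)/f(n,m)\to1$ as $n\to\infty$, uniformly in $m$. Then there is a model with $R(n,m)/f(n,m)\to1$, uniformly in $m$.*
3. *(Minimax risk) Suppose $f(n',m')/f(n,m)\to1$ whenever $n\to\infty$, $n'/n\to1$ and $(n'+m')/(n+m)\to1$. Then there is a model in which $R_\theta=R=R^*$ for every $\theta$, and $R^*/f\to1$ along every sequence with $n\to\infty$ and $nf(n,m)/\log n\to\infty$.*

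**Remark 3.** The models in Items 2 and 3 have countable $\mathcal X$ and noise-free labels, so they lie outside Condition 2. Given the data, the test label is either known or a fair coin. The Bayes error probability is therefore exactly $R/(2\log2)$, and in Item 3 this is also the minimax error probability. Both items thus hold for the $0$–$1$ loss as well.

The proof is in Section B.

## 6 COMPARISONS AND EXAMPLES

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $I_{XY}^{-1}I_X$. For the self-information loss, the constants of Zhu (2020) can be written as
$$K_1(\alpha)=\sum_i\frac{1-\lambda_i}{1+\alpha\lambda_i},\qquad K_2=K_1(0),\qquad K_3=\lim_{\alpha\to\infty}(1+\alpha)K_1(\alpha).$$
That paper notes that $K_1\le K_2\le K_3$. Corollary 1 shows that the two monotonicity properties behind this chain are universal, and that nothing else about $K_1$ is. Even at rate $1/n$, the constant need not be convex in $\alpha$. The exponent $1+\gamma$ found there is the largest that Corollary 1 allows when $e(0+)=1$.

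Liang et al. (2007) discuss how the prior and the sampling design decide whether unlabeled data affects a Bayesian prediction. Theorem 1 determines the sets of sample sizes at which it can do so. Göpfert et al. (2019) encode information about the labels in the marginal to obtain particular changes of rate. We use the same device, but control the whole dependence on $(n,m)$, including the constant.

For symmetric two-component Gaussian mixtures, Ţifrea et al. (2023) show that the minimax rate of SSL is the better of a supervised and an unsupervised rate. In contrast, Theorem 2 gives a class whose minimax error is asymptotic to $n^{-1/3}(n+m)^{-1/3}$ for all $m\le n^{2-\epsilon}$. Both sample sizes affect the rate throughout this range.

For supervised learning, Hutter (2021) gives a model that produces power laws, and Chen et al. (2021) prescribe the ups and downs of the least-squares risk as a function of the dimension. Item 1 of Theorem 2 prescribes every value of the Bayes-optimal curve. Exponential lower bounds on the risk itself are familiar (Bousquet et al., 2021). Lemmas 1 and 2 bound each of its decrements.

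The closest result in spirit is due to Farràs et al. (2017). They show that every monotone access function on finitely many players is realized by a secret sharing scheme. Their shares need not be conditionally i.i.d., and Items 2 and 3 of Theorem 1 have no counterpart there. Also, the joint entropies of two symmetric groups of variables obey non-Shannon inequalities (Chen and Yeung, 2016). Remark 2 shows that such inequalities do not further restrict $R$.

We end with three examples, each decided by Theorem 1.

- For any $a,b>0$, some model has $R(n,m)=(n+1)^{-a}(n+m+1)^{-b}$ exactly.
- Fix $k\ge1$ and $0<\epsilon<1$. Some model has
$$R(n,m)=\frac1{n+1}\quad(n<k),\qquad R(n,m)=\frac{1-\epsilon}{n+m+1}+\frac{\epsilon}{n+1}\quad(n\ge k).$$
With $k-1$ labels, no amount of unlabeled data has any value. With $k$ labels, it removes almost all of the risk.
- No model satisfying Conditions 1–3 has $R=1/(n+m+1)$, so unlabeled data is never *exactly* as useful as labeled data. None has $R=\frac1{n+1}+\frac1{n+\min\{m,n\}+1}$, because the value of unlabeled data cannot saturate.

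We have not determined the exact set of surfaces for a fixed finite label set, and we make no claim about minimax risks of order $(\log n)/n$ or smaller.

---

**Supplementary Materials**

## A Proof of Lemma 3

A nonempty proper lower set has the form
$$A=\{(n,m):n<J,\ N<\tau_n\},\qquad \infty\ge\tau_0\ge\dots\ge\tau_{J-1}\ge J\ge1 .$$
Let $\tau^*$ be the largest of $J$ and the finite $\tau_j$. Put $k(d)=\#\{j:\tau_j\ge d\}$. Then $(n,m)\in A$ if and only if $n<k(N+1)$.

*The model.* Let $\mathbb F$ be a field with $s>\tau^*$ elements. The parameter consists of independent uniform elements $\theta_0,\dots,\theta_{J-1}\in\mathbb F$ and, for each finite $\tau_j$, a polynomial
$$P_j(t)=\theta_jt^{\tau_j}+(\text{an independent uniform polynomial of degree}<\tau_j).$$
To draw a sample, choose $T$ uniformly in $\mathbb F$ and set $X=(T,(P_j(T))_j)$. The label is $\sum_j\theta_jT^j$, except that with probability $1/s$ it is replaced by an erasure symbol. Condition 2 holds with $y^*$ equal to the erasure symbol and $\omega=1/s$.

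Let $D$ be the number of distinct values of $T$ among the $N+1$ features, including the test feature. Let $\mathcal T$ be the set of values of $T$ at the unerased training labels. By polynomial interpolation, the features determine $\theta_j$ if $D>\tau_j$, and leave $\theta_0,\dots,\theta_{k(D)-1}$ independent and uniform.

The unknown part of the label polynomial is therefore uniform of degree less than $k(D)$. Its value at the test point $T'$ is uniform if $T'\notin\mathcal T$ and $|\mathcal T|<k(D)$, and is known otherwise. So $R=b\rho$, where
$$b=(1-1/s)\log s,\qquad\rho(n,m)=\mathbb P\{T'\notin\mathcal T,\ |\mathcal T|<k(D)\}.$$
Clearly $\rho(0,0)=1$, and $b\ge b_0$ for large $s$.

*Proof of (a) and (b).* Define $\rho_\infty(n)$ like $\rho$, with $k(\infty)$ in place of $k(D)$. At fixed $(n,m)$, collisions and erasures disappear as $s\to\infty$. Hence $\rho\to\mathbf 1_A$ and $\rho_\infty(n)\to\mathbf 1\{n<k(\infty)\}$ pointwise. The two limits agree when $N\ge\tau^*$.

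Union bounds over subsets of $\mathbb F$ give
$$|\rho(n,m)-\rho_\infty(n)|\le\mathbb P\{D\le\tau^*\}\le s^{\tau^*}\Big(\frac{\tau^*}s\Big)^{N+1}\le\Big(\frac{\tau^*}{\sqrt s}\Big)^{N+1}\quad(N\ge2\tau^*), \tag{9}$$
$$\rho(n,m)\le\mathbb P\{|\mathcal T|<J\}\le s^J\Big(\frac{J+1}s\Big)^n\le\Big(\frac{J+1}{\sqrt s}\Big)^{n+1}\quad(n\ge4J). \tag{10}$$
Pointwise convergence handles the finitely many points with $N<2\tau^*$. At the others, (9) gives (b), since $\rho_\infty$ does not depend on $m$. It also gives (a) for finite $A$, since then $\rho_\infty=0$.

For general $A$, (10) gives (a) when $n\ge4J$. For each of the finitely many smaller $n$, (a) holds because (9) makes the convergence $\rho\to\mathbf 1_A$ uniform in $m$.

*Proof of (c).* The gain $U_{\mathbf 1_A}$ is positive exactly at the points with $j<J$ labels and $\tau_j-1$ samples in total. If none of them is $\preceq(n,m)$, then $\tau_j\ge N+2$ for all $j<\min\{n+1,J\}$. At both $(n,m)$ and $(n,m+1)$ we have $D\le N+2$, so $k(D)\ge\min\{n+1,J\}$. Since $|\mathcal T|\le n$, the event $|\mathcal T|<k(D)$ is then the same as $|\mathcal T|<J$. Thus $\rho(n,m)=\rho(n,m+1)$. $\square$

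## B Proof of Theorem 2

*A binary version of the model.* In Section A, let $s$ be a power of two and draw the $\theta_j$ uniformly from $\mathbb F_2\subset\mathbb F$. Add an independent uniform vector $V\in\mathbb F_2^J$ to each feature, and let the label be $\sum_jV_j\theta_j$. The features reveal the same coefficients as before. So the surface is $\rho_A\log2$, where
$$\rho_A(n,m)=\mathbb E\,\beta(n,k(D)).$$
Here $\beta(n,k)$ is the probability that a uniform vector in $\mathbb F_2^k$ lies outside the span of $n$ independent uniform vectors.

The span has at most $2^n$ elements, and there are fewer than $2^k$ hyperplanes that could contain it. This gives the usual bounds for random linear codes,
$$1-2^{n-k}\le\beta(n,k)\le2^{k-n},\qquad\beta(n,0)=0.$$
As in (9), we can take $s$ so large that $\mathbb P\{k(D)\ne k(N+1)\}\le2^{-N}$ for all $N$.

If $(n+r,m)\in A$, then $k(N+1)>n+r$. If $k(N+1)>i$ for some $0\leq i\le n$, then $(i,m)\in A$. Separating the possible values of $k(N+1)$, we get for $0\le r\le n$
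$$(1-2^{-r})\mathbf 1_A(n+r,m)-2^{-N}\ \le\ \rho_A(n,m)\ \le\ \mathbf 1_A(n-r,m)+\sum_{i=r}^{n-1}2^{-i}\mathbf 1_A(n-i-1,m)+2^{-N}. \tag{11}$$

*Item 1.* We have $r(n)-r(n+1)\ge L_R(n,0)$, so Lemma 1 gives the last two requirements. Equality in $r(0)\le\log2$ would force deterministic labels. By Condition 2 these equal $y^*(X)$, which gives $r(0)=0$. This proves necessity.

For sufficiency, fix $\tau\ge1$. Use the binary model with $J$ arbitrary and all $\tau_j=\tau$, and flip each label with probability $1/s$. Condition 2 now holds. The normalized curve is
$$\sigma(n):=R(n,0)/\log2=\mathbb P\{D\le\tau\}\,\beta_{1/s}(n,J),$$
where $\beta_\epsilon(n,J)\log2$ is the learning curve of a uniform $J$-bit parity with flip probability $\epsilon$. By continuity of entropy on finite alphabets, $\beta_\epsilon\to\beta$ as $\epsilon\to0$.

Choose first $J$ and then $s$ large. Pointwise convergence for $n<2\tau$, and the tail bound in (9) for $n\geq 2\tau$, give
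$$|\sigma(n)-\mathbf 1\{n<\tau\}|\le\delta^{n+1}\quad\text{for all }n.$$
The iteration (7)–(8), applied to the single gain $r(n)-r(n+1)$, now yields $r=\sum_iv_i\sigma_i$ with $v_i>0$. Take every $\delta$ small enough that $(1-\delta)\log2\ge r(0)$. Evaluating at $n=0$ shows that the prior weights $v_i/\log2$ sum to at most one. The corresponding mixture has curve $r$.

*Item 2.* Replacing $f(n,m)$ by $f(n+n_0,m)$ does not affect the claim. So we may assume $f(0,0)\le\log2$ and $f(n,m)\le\frac32f(n+1,m)$ everywhere. In particular,
$$f(n,m)\ge f(N,0)\ge(2/3)^Nf(0,0).$$
Decompose $f$ as in (7), and mix the binary models with prior weights $w_A/\log2$. Summing (11) gives
$$(1-2^{-r})\frac{f(n+r,m)}{f(n,m)}-\Big(\frac34\Big)^N\le\frac{R(n,m)}{f(n,m)}\le\frac{f(n-r,m)}{f(n,m)}+6\Big(\frac34\Big)^r+\Big(\frac34\Big)^N.$$
Let $n\to\infty$ and then $r\to\infty$.

*Item 3.* For real $0\le x\le y$, put $F(x,y)=f(\lfloor x\rfloor,\lfloor y\rfloor-\lfloor x\rfloor)$. This is nonincreasing in both arguments. For $j\ge1$, define
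$$t_j=e^{-\sqrt j},\qquad w_j=t_j-t_{j+1},\qquad u_j=\frac{w_j}{\log2},\qquad A_j=\Big\{(a,b):F\Big(\frac a{u_j},\frac{a+b}{u_j}\Big)>t_j\Big\}.$$
Each $A_j$ is a proper lower set, and $\sum_ju_j<1$. Let model $j$ be the binary model for $A_j$, or a constant-label model if $A_j$ is empty.

The parameter now consists of independent parameters for all these models. Each *sample* comes from model $j$ with probability $u_j$ and carries the tag $j$. With the remaining probability it is a fixed dummy pair. Then
$$R(n,m)=\sum_jw_j\,\mathbb E\,\rho_{A_j}(a_j,b_j),$$
where $a_j\sim\mathrm{Bin}(n,u_j)$ and $b_j\sim\mathrm{Bin}(m,u_j)$ are independent.

The parameters form an additive group, and the prior is its Haar measure. A translation of the parameter acts by a bijection on the features and, for each feature, by a bijection on the labels. The Bayes predictor is equivariant under this action, so $R_\theta$ does not depend on $\theta$. A Bayes rule with constant risk is minimax, and hence $R_\theta=R=R^*$. The same argument applies to the $0$–$1$ loss with random tie-breaking.

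Fix $0<\eta<1/4$, and let $f^\pm=F((1\mp2\eta)n,(1\mp2\eta)N)$. By the Chernoff bound, both $a_j$ and $a_j+b_j$ are within a factor $1\pm\eta$ of their means, except with probability at most $4e^{-\eta^2nu_j/3}$. Suppose they are, and let $r=\lfloor\eta nu_j\rfloor$. Then $t_j<f^-$ implies $(a_j+r,b_j)\in A_j$, and $t_j\ge f^+$ implies $(a_j-r,b_j)\notin A_j$. By (11),
$$\sum_{j:\,t_j<f^-}w_j-E\ \le\ R(n,m)\ \le\sum_{j:\,t_j<f^+}w_j+E,\qquad E:=C_\eta\sum_jw_je^{-c_\eta nw_j},$$
with constants $C_\eta,c_\eta>0$.

The indices with $t_j<1/n$ contribute at most $C_\eta/n$ to $E$. For the others, $w_j\ge c't_j/\log n$ with an absolute constant $c'>0$. They contribute at most $C_\eta\int_0^\infty e^{-c_\eta c'nt/\log n}\,dt$. Thus $E=O((\log n)/n)$, which is $o(f)$ along the given sequence.

Finally, $\sum_{j:\,t_j<t}w_j\sim t$ as $t\to0$, because $t_{j+1}/t_j\to1$. By the hypothesis on $f$, the ratios $f^\pm/f$ are arbitrarily close to one for small $\eta$ and large $n$. Hence $R/f\to1$. $\square$

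## C Proof of Corollary 2

The positive, strictly decreasing tables on $\{n+m\le M\}$ form an open set in a finite-dimensional space. By (7) and Lemma 3, each of them is a limit of tables of finite models. So $f$ lies in the interior of a simplex $\Sigma$ whose vertices $f_i$ are tables of finite models.

Put these models on a common alphabet with distinct tags and $|\mathcal X|\ge4$. Regard their priors $q_i$ as finitely supported measures on the probability simplex over $\mathcal X\times\mathcal Y$. Then the prior $\sum_i\lambda_iq_i$ has table $\sum_i\lambda_if_i$.

The table is a weakly continuous function of the prior, because
$$R(n,m)=H(Y'|Z^n,\tilde X^m,X')-H(Y'|X',\Theta).$$
The first term is a continuous function of finitely many moments, and the second is the integral of a continuous function. By compactness, the continuity is uniform.

Choose a smooth curve $\theta\in[0,1]\mapsto p_\theta$ in the interior of the probability simplex that passes close to every atom of every $q_i$. After a generic small perturbation, $\theta\mapsto p_\theta(x)$ is an embedding and $\theta\mapsto p_\theta(y|x)$ is an immersion, since both maps take values in dimension at least three. This gives identifiability and $I_{XY}>I_X>0$.

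Replace each $q_i$ by a smooth positive density $\tilde q_i$ on $[0,1]$ whose image is weakly close to $q_i$. For $g=\sum_i\lambda_if_i\in\Sigma$, let $\Phi(g)$ be the table of the prior $\sum_i\lambda_i\tilde q_i$. The map $\Phi$ is continuous.

Fix $\epsilon>0$ such that $\Sigma$ contains the closed ball of radius $\epsilon$ around $f$. If the approximations are close enough, then $|\Phi(g)-g|\le\epsilon$ on $\Sigma$. The map $g\mapsto f+g-\Phi(g)$ then sends this ball into itself. By Brouwer's theorem it has a fixed point $g$, and at that point $\Phi(g)=f$. $\square$
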